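# The cost of the compressed MPO–MPS product: A matching lower bound from clique counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all bond dimensions equal $\chi$, the standard fast methods for applying a matrix product operator (MPO) to a matrix product state (MPS) and compressing the result take order $\chi^4$ operations per site. The input and output hold only order $\chi^2$ numbers per site. This paper shows that the operation is at least as hard as counting 4-cliques in a graph with $\chi^{1-o(1)}$ vertices, even when the product is exactly compressible and an error of ten percent is accepted. Under standard clique hypotheses, successive randomized compression therefore has the optimal exponent, both with ordinary and with fast matrix multiplication. With ordinary multiplication, its cost is optimal in the number of sites and in all three bond dimensions. Matching bounds follow for energies and exact truncation errors.

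## 1 Introduction

Time evolution, boundary contraction of two-dimensional networks, and tensor train solvers all multiply an MPO $H$ by an MPS $|\psi\rangle$ and then reduce the bond dimension. Let $n$ be the number of sites, and let $D$, $\chi$, and $\bar\chi$ be the bond dimensions of the operator, the state, and the output. At fixed physical dimension, the *successive randomized compression* (SRC) algorithm of Camaño, Epperly, and Tropp [1] uses $O(T)$ operations, where

$$
T=n\,D\chi\bar\chi\,\max\{D,\chi,\bar\chi\}. \tag{1.1}
$$

For equal bond dimensions, this is $n\chi^4$. The older fitting and zip-up methods [2, 3] have the same quartic cost, and much recent work aims to speed up the operation [4–6]. Cubic-cost methods have been proposed for the special case of entrywise products [7]. It is natural to ask whether the general product can be accelerated too.

We study this question for a deliberately lenient version of the task.

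> **Exactly compressible MPO–MPS product.** The input is an MPO $H$ and an MPS $|\psi\rangle$ on $n$ qubits, with bond dimensions at most $D$ and $\chi$. It is promised that $H|\psi\rangle$ has an MPS representation of bond dimension at most $\bar\chi$. Return an MPS $|\eta\rangle$ of bond dimension $O(\bar\chi)$ such that, with probability at least $2/3$,
> $$\big\||\eta\rangle-H|\psi\rangle\big\|\le\varepsilon\,\big\|H|\psi\rangle\big\|.$$

We call an algorithm for this problem a *solver*, and take $\varepsilon=1/10$ unless stated otherwise. Any method whose error is within some factor of the best error at bond dimension $\bar\chi$ is a solver with $\varepsilon=0$. So is SRC, which recovers an exactly compressible product with probability one [1, Thm. 3].

Our results are reductions from clique counting. Under the hypotheses recalled in section 2.1, they have the following consequences.

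- **The optimal exponent.** For $D=\chi=\bar\chi$, the best exponent of $\chi$ over all solvers equals the exponent of multiplying a $\chi\times\chi$ matrix by a $\chi\times\chi^2$ matrix. SRC attains it when its contractions use fast matrix multiplication (Theorem 5).
- **Optimality in every parameter.** Without fast matrix multiplication, no solver improves on (1.1) by a polynomial factor. This holds whenever the four parameters are polynomially related and $\bar\chi$ is polynomially smaller than $D\chi$. If $\bar\chi$ exceeds both $D$ and $\chi$, we require inverse-polynomial accuracy (Theorem 6).
- **Energies and norms.** The usual costs of computing $\langle\psi|H|\psi\rangle$ and $\|H|\psi\rangle\|$ are optimal in the same sense (Theorem 7).

An MPS is a special case of an MPO, so the bounds also apply to MPO–MPO products.

The difficulty in the reduction is a shortage of memory. The MPO bond holds one vertex of the graph and the MPS bond holds another. We must test whether these vertices are adjacent, but neither bond has room for a second vertex. We perform the test with a single dense core, using the strict convexity of the sphere.

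### 1.1 Outline

Section 2 covers clique problems and branching programs. Section 3 develops the reduction and states the theorems. Section 4 compares them with existing work, and section 5 treats a step of time evolution. The remaining proofs are in the appendices.

### 1.2 Notation

Norms of states and arrays are Frobenius norms, and $\|\cdot\|_{\rm op}$ is the operator norm. Logarithms have base two, $[N]=\{1,\dots,N\}$, and $e_u$ is a standard basis vector. The notation $\widetilde O$ hides logarithmic factors. An instance can always be enlarged by padding its cores with zeros and adding idle sites.

## 2 Background

### 2.1 Matrix multiplication and cliques

As in [1], we count arithmetic operations. Comparisons and random draws also have unit cost.

Let $\omega<2.38$ be the exponent of square matrix multiplication. Let $\omega(1,1,2)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^2$ matrix. Permuting the three dimensions does not change this exponent, and $3\le\omega(1,1,2)<3.252$ [8].

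The 4-cliques in a graph with $V$ vertices can be counted in $V^{\omega(1,1,2)+o(1)}$ operations [9]. The following hypotheses are standard in fine-grained complexity. We read them for randomized algorithms in our cost model, with any fixed $\delta>0$.

- **Hypothesis A** [10]. Detecting a 4-clique cannot be done in $O(V^{\omega(1,1,2)-\delta})$ operations.
- **Hypothesis B** [11]. For fixed $k\ge3$, no combinatorial algorithm detects a $k$-clique in $O(V^{k-\delta})$ operations.
- **Hypothesis C** [12]. For fixed $k\ge4$, detecting a $k$-clique in a 3-uniform hypergraph cannot be done in $O(V^{k-\delta})$ operations.

"Combinatorial" is the customary, informal term for algorithms that avoid Strassen-type multiplication. We state the corresponding results as explicit reductions, so their validity does not depend on its interpretation.

### 2.2 Branching programs

A *program* of length $L$ is a matrix product

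$$
f=A_1(\beta_1)A_2(\beta_2)\cdots A_L(\beta_L).
$$

Each $\beta_i$ is either a specified input bit or the constant $0$. In the latter case, the step is *silent* and we set $A_i(1)=0$. The *width* is the largest dimension of any of the matrices. We regard row and column indices as states, so an entry of $f$ is a sum over weighted paths. Updating a state, or discarding states that fail a test, corresponds to a matrix of zeros and ones.

Consider a scalar-valued program $f(s,a)$ with two groups of input bits. Each bit of $s$ is read exactly once, while bits of $a$ may be read repeatedly. The program has *type* $(r,S,W)$ if $s$ has $2\log r$ bits, $a$ has $\log S$ bits, and the width is at most $W$. Its *output* is

$$
M(s)=\sum_a f(s,a).
$$

We view $M$ as an $r\times r$ matrix whose rows are indexed by the first $\log r$ bits of $s$ to be read.

For any array $X$ indexed by $s$, define the $L$-qubit state

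$$
|X\rangle=\sum_s X(s)\,|s\rangle\otimes|0\cdots0\rangle,
$$

where each bit of $s$ sits at the site of the step that reads it. This state has an explicit MPS of bond dimension $r$: store the first half of $s$, apply the matrix $X$, and match the result against the second half.

**Lemma 1 (Programs are MPO–MPS products).** *For a program of type $(r,S,W)$ and length $L$, there are an MPO and an MPS on $L$ qubits with $H|\psi\rangle=|M\rangle$. Their bond dimensions $(D,\chi)$ can be taken to be either $(S,W)$ or $(W,S)$.*

*Proof.* For the first choice, let $|\psi\rangle$ have cores $A_i(\cdot)$ and set $H=\sum_a\bigotimes_i O_i(a)$. Here $O_i(a)=I$ if step $i$ reads a bit of $s$, and $O_i(a)=|0\rangle\langle\beta_i|$ otherwise. This is a sum of $S$ product operators, so it has bond dimension $S$. The term indexed by $a$ maps $|\psi\rangle$ to $|f(\cdot,a)\rangle$.

For the second choice, let $|\psi\rangle$ be the sum over $a$ of the product states with $|0\rangle$ at steps that read $s$ and $|\beta_i\rangle$ elsewhere. Give $H$ the core $\sum_\beta A_i(\beta)\otimes|\beta\rangle\langle0|$ at steps that read $s$, and the core $\sum_\beta A_i(\beta)\otimes|0\rangle\langle\beta|$ elsewhere. Again each $a$ contributes $|f(\cdot,a)\rangle$. ∎

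## 3 Counting cliques with an MPO–MPS product

By Lemma 1, we need a short, narrow program whose output reveals the number of cliques. We build it in two steps and then show how an inaccurate solver can recover its output exactly.

### 3.1 Step 1: Looking up a table without spare memory

Suppose the state of a program is a vertex $b$, and we wish to multiply by a table entry $h(a,b)$. Storing $a$ would multiply the width by the number of possible values of $a$. Trying those values in turn would multiply the length by the same number. Either loss would defeat the reduction, and the next lemma avoids both.

**Lemma 2 (Table lookup).** *Let $2\le S\le N$ be powers of two, and let $h$ be any $S\times N$ table. There is a matrix-valued program in the bits of $a\in[S]$ that computes*

$$
\operatorname{diag}\big(h(a,1),\dots,h(a,N)\big).
$$

*It has length $O(\log S)$ and width $N\cdot2^{O(\sqrt{\log S})}$. Every entry of its matrices is $0$, $1$, or an entry of $h$.*

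*Proof.* Split the bits of $a$ into $m\le\lceil\sqrt{\log S}\rceil$ groups of at most $\lceil\sqrt{\log S}\rceil$ bits. This identifies $a$ with a point of an integer box

$$
Q=\prod_{i=1}^m\{0,\dots,q_i-1\},\qquad |Q|=S,\qquad q_i\le q:=2^{\lceil\sqrt{\log S}\rceil}.
$$

Write the initial state as $b=(b_0,x)$, with $b_0\in[N/S]$ and $x\in Q$. The component $b_0$ never changes. The program has three phases.

1. **Measure.** Read the coordinates of $a$ one at a time, and accumulate $R=\|x-a\|^2$ in a counter.
2. **Guess and reflect.** In one silent step, branch over all $a'\in Q$ with $\|x-a'\|^2=R$. On the branch for $a'$, replace $x$ by $y=2x-a'$, with weight $h(a',b)$. Keep $R$, but store neither $x$ nor $a'$.
3. **Verify and restore.** Read $a$ again. For each coordinate, replace $y_i$ by $x_i'=(y_i+a_i)/2$ and subtract $(x_i'-a_i)^2$ from the counter. Discard the path if $x_i'\notin\{0,\dots,q_i-1\}$ or the counter becomes negative. At the end, keep the path only if the counter is zero, and drop the counter.

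The matrix in the second phase does not depend on $a$. Its row and column determine $b$ and $a'=2x-y$, so each nonzero entry is a single entry of $h$.

On any path, $x'-a=\frac12\big((x-a)+(x-a')\big)$, and both $x-a$ and $x-a'$ have squared norm $R$. By the parallelogram law, the final value of the counter is

$$
R-\|x'-a\|^2=\tfrac14\|a-a'\|^2. \tag{3.1}
$$

Thus only the branch $a'=a$ can survive. That branch does survive: it has $x'=x$, and its counter decreases to zero. It ends in state $b$ with weight $h(a,b)$, so the program computes the stated diagonal matrix.

At any time, the state consists of $b_0$, a vector whose $i$th coordinate takes at most $3q_i$ values, a counter between $0$ and $mq^2$, and one partly read coordinate of $a$. The width is therefore at most

$$
N\cdot3^m(mq^2+1)q=N\cdot2^{O(\sqrt{\log S})}.
$$

The length is at most $2\log S+2$. ∎

### 3.2 Step 2: Encoding the graph

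Consider a four-partite graph with parts $U,A,B,C$ of sizes $r,S,N,N$. Assume that these are powers of two with $2\le r,S\le N$.

**Lemma 3 (Cliques as a trace).** *There is a program of type $(r,S,N\cdot2^{O(\sqrt{\log N})})$ and length $O(\log N)$, with entries in $\{0,1\}$, whose output $M$ has trace equal to the number of 4-cliques. The entries of $M$ are at most $N^3$.*

*Proof.* Pad $U$ to size $N$ with isolated vertices. Let $E_{XY}$ be the adjacency matrix between parts $X$ and $Y$. For $a\in A$, let $\Delta_X(a)$ be the diagonal matrix that marks the neighbors of $a$ in $X$. For original vertices $u,u'\in U$, put $s=(u,u')$ and

$$
f(s,a)=e_u^{\top}\,\Delta_U(a)\,E_{UB}\,\Delta_B(a)\,E_{BC}\,\Delta_C(a)\,E_{CU}\,e_{u'}. \tag{3.2}
$$

The two outer vectors are produced by reading the bits of $u$ and $u'$ once. Each adjacency matrix is a silent step, and Lemma 2 supplies the three diagonal matrices. Finally,

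$$
\operatorname{tr}M=\sum_{u,a,b,c}E_{AU}(a,u)E_{UB}(u,b)E_{AB}(a,b)E_{BC}(b,c)E_{AC}(a,c)E_{CU}(c,u).
$$

The summand tests all six edges on $\{u,a,b,c\}$. Each entry of $M$ counts certain triples $(a,b,c)$, so it is at most $N^3$. ∎

### 3.3 Finishing up: From ten percent error to an exact count

A single clique may contribute very little to $\|M\|$, so one call to a solver need not detect it. However, the residual $M-X$ of a guess $X$ is again an $r\times r$ matrix. It therefore satisfies the same promise, and we can apply iterative refinement. We can also place many programs side by side to fill a long chain.

**Lemma 4 (Exact recovery of many outputs).** *Take $t$ programs of type $(r,S,W)$ and length at most $L$, with entries in $\{0,1\}$ and output entries at most $\Lambda$. Suppose a solver is available for parameters with*

$$
n\ge t(L+2),\qquad \bar\chi\ge r+2,
$$

*where one of $D,\chi$ is at least $S+3$ and the other is at least $W+r+2$. Then all $t$ outputs can be computed exactly, with failure probability at most $p$, using $\operatorname{polylog}(tr\Lambda/p)$ calls to the solver and*

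$$
\widetilde O\big(n(D^2+\chi^2+\bar\chi^3)\big) \tag{3.3}
$$

*further operations. Fast matrix multiplication reduces $\bar\chi^3$ to $\bar\chi^{\omega+o(1)}$. If the solver has $\varepsilon\le1/(3\Lambda r\sqrt t)$, the requirement $W+r+2$ can be lowered to $W+2$.*

The proof is in appendix A.

### 3.4 Summary: The time complexity of the product

We begin with equal bond dimensions and place no restriction on the algorithm.

**Theorem 5 (Compressed product: Optimal exponent).** *Let $D=\chi=\bar\chi$.*

*(a) If a solver uses $n^{O(1)}\chi^{\kappa}$ operations, then the 4-cliques of a graph with $V$ vertices can be counted in $V^{\max\{\kappa,\omega\}+o(1)}$ operations.*

*(b) SRC can be implemented in $n\chi^{\omega(1,1,2)+o(1)}$ operations.*

*(c) Under Hypothesis A, the infimum of the achievable exponents $\kappa$ is exactly $\omega(1,1,2)$. Under Hypothesis C alone, it is at least $3$.*

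*Proof of (a).* Pad $V$ to a power of two, and apply Lemma 3 to four copies of the vertex set. Then $\operatorname{tr}M$ is 24 times the number of 4-cliques. Apply Lemma 4 with

$$
t=1,\qquad n=O(\log V),\qquad D=\chi=\bar\chi=V\cdot2^{O(\sqrt{\log V})}.
$$

The solver calls cost $V^{\kappa+o(1)}$, and the remaining work costs $V^{\omega+o(1)}$. ∎

Parts (b) and (c) are proved in appendix B.

The reduction in (a) does not exploit unit-cost arithmetic. It submits cores whose entries are $O(\log V)$-bit integers, and it contracts only $O(\log V)$ output cores at a time. It therefore also works on a word RAM, provided the solver returns fixed-point numbers with $V^{o(1)}$ bits.

The next theorem covers unequal bond dimensions and long chains.

**Theorem 6 (Compressed product: All parameter regimes).** *Fix $\nu,x,y,z>0$ with $z<x+y$, and let*

$$
n=\lceil Z^\nu\rceil,\quad D=\lceil Z^x\rceil,\quad \chi=\lceil Z^y\rceil,\quad \bar\chi=\lceil Z^z\rceil,\qquad Z\to\infty.
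$$

*Take $\varepsilon=1/10$ if $z\le\max\{x,y\}$, and $\varepsilon=1/(3nD\chi\bar\chi)$ otherwise. Suppose a solver uses $O(T^{1-\delta})$ operations for some $\delta>0$, with $T$ as in (1.1).*

*Then, for some fixed $k$ and $\delta'>0$, the $k$-cliques of a graph can be counted in $O(V^{k-\delta'})$ operations, with no fast matrix multiplication outside the solver. If $z\le\max\{x,y\}$, one can take $k=4$.*

Under Hypothesis B, no combinatorial solver therefore improves on SRC by a polynomial factor. The condition $z<x+y$ is necessary: when $\bar\chi\ge D\chi$, the uncompressed product is a valid answer and costs only $O(nD^2\chi^2)$. The proof is in appendix C.

### 3.5 Extension: Overlaps, energies, and norms

An *overlap with $\ell$ layers* is a number $\langle\phi|H_{\ell-2}\cdots H_1|\psi\rangle$. If the layers have bond dimensions $B_1,\dots,B_\ell$, one sweep evaluates it in $O(T_\ell)$ operations, where

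$$
T_\ell=n\,B_1\cdots B_\ell\,\max_iB_i.
$$

**Theorem 7 (Overlaps).** *Fix $\ell\ge2$, and let $n,B_1,\dots,B_\ell$ grow as fixed positive powers of $Z$.*

*(a) An algorithm that evaluates overlaps in $O(T_\ell^{1-\delta})$ operations, with $\delta>0$, yields one that counts $(\ell+1)$-cliques in $O(V^{\ell+1-\delta'})$ operations, with $\delta'>0$. The reduction uses no fast matrix multiplication.*

*(b) Unconditionally, every circuit that computes the overlap as a polynomial in the core entries, using only additions, multiplications, and nonnegative constants, has at least $T_\ell^{1-o(1)}$ additions.*

The proof is in appendix D. Part (b) covers every contraction order and every slicing scheme.

Part (a) transfers to two other quantities. For energies, set

$$
|\psi'\rangle=|0\rangle|\psi\rangle+|1\rangle|\phi\rangle,\qquad K=|1\rangle\langle0|\otimes H+|0\rangle\langle1|\otimes H^\dagger.
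$$

Then $\langle\psi'|K|\psi'\rangle=2\operatorname{Re}\langle\phi|H|\psi\rangle$. So energies of Hermitian MPOs are as hard as overlaps with layers $(\chi,D,\chi)$.

For norms, we use the identity

$$
\big(|0\rangle\langle0|\otimes H_1+|0\rangle\langle1|\otimes H_2\big)\big(|0\rangle|\psi_1\rangle+|1\rangle|\psi_2\rangle\big)=|0\rangle\otimes\big(H_1|\psi_1\rangle+H_2|\psi_2\rangle\big). \tag{3.4}
$$

It writes a sum of two products as one product whose bond dimensions are the sums of the original ones. By polarization, computing $\|H|\psi\rangle\|$ is as hard as computing overlaps with layers $(\chi,D,D,\chi)$.

### 3.6 Limitations

Apart from Theorem 7(b), the lower bounds are conditional. An unconditional bound that exceeds the input size by a polynomial factor is beyond present techniques for general algorithms.

The results concern worst-case inputs, so structured operators may still admit faster methods. We do not determine the dependence on a growing physical dimension. We also leave open whether constant accuracy is cheaper when $\bar\chi\gg\max\{D,\chi\}$.

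## 4 Existing methods and lower bounds

### 4.1 Comparison with algorithms

Table 1 summarizes the results in the common regime $D\le\chi=\bar\chi$.

**Table 1.** Operation counts with ordinary matrix multiplication. The lower bounds assume Hypothesis B and polynomially related parameters.

| Task | Method | Cost | Lower bound |
|---|---|---|---|
| Compress $H\lvert\psi\rangle$ | SRC | $O(nD\chi^3)$ | $(nD\chi^3)^{1-o(1)}$ |
| Evaluate an energy | One sweep, as in fitting or DMRG | $O(nD\chi^3)$ | $(nD\chi^3)^{1-o(1)}$ |
| Find the norm of a general product | Density matrix method | $O(nD^2\chi^3)$ | $(nD^2\chi^3)^{1-o(1)}$ |

The last row explains the factor of $D$ between SRC and the density matrix method in [1]. The trace of the first density matrix is $\|H|\psi\rangle\|^2$, so that method solves a harder problem along the way. The same is true of any method that reports its exact truncation error, since

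$$
\|H|\psi\rangle\|^2=\|H|\psi\rangle-|\eta\rangle\|^2+2\operatorname{Re}\langle\eta|H|\psi\rangle-\||\eta\rangle\|^2,
$$

and the last two terms cost only $O(nD\chi^3)$.

### 4.2 Earlier lower bounds and sources of the ideas

Work on tensor-structured sketches studies how many measurements, or how large a sketch bond dimension, a task requires [13–15]. Those results do not constrain an algorithm that inspects the cores directly. We know of no earlier running-time lower bound for the compressed product beyond the size of its input and output.

Austrin, Kaski, and Kubjas [16] prove lower bounds for multilinear maps within a model of computation by tensor networks. Chistikov and Rino [17] give a clique-based lower bound for intersecting dense automata, which is a Boolean counterpart of Theorem 7(a). Theorems 5 and 6 differ from such scalar problems in two ways. They have only two input layers with which to encode four vertices, and the product must be exactly compressible.

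The sphere argument in Lemma 2 goes back to Behrend's progression-free sets [18], which Chandra, Furst, and Lipton used in multiparty communication [19]. That a matrix product contains nearly quadratically many independent scalar products is due to Strassen [20]; see also [21]. Our contribution is to realize this embedding by a short program of nearly minimal width, and to apply it to compression. Grouping vertices into tuples, as in appendices B and C, is standard in clique reductions [11].

## 5 Application: One step of time evolution

Global subspace expansion [22], the application studied in [1], multiplies a normalized state by $I-\tau K$, where $K$ is Hermitian and $\tau$ is small. For methods that are exact on exactly compressible inputs, this special form does not lower the exponent.

**Corollary 8 (Operators near the identity).** *Fix $\tau\in\mathbb C\setminus\{0\}$. Theorem 5(a) also holds for solvers with $\varepsilon=0$ that accept only normalized states and operators $I-\tau K$ with $K=K^\dagger$ and $\|K\|_{\rm op}\le1$.*

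*Proof.* Take the program used for Theorem 5(a) and its first realization in Lemma 1. Then $\|H\|_{\rm op}\le S$, so

$$
K=S^{-1}\big(|1\rangle\langle0|\otimes H+|0\rangle\langle1|\otimes H^\dagger\big)
$$

is admissible. The operator $I-\tau K$ has bond dimension at most $2S+1$, and

$$
(I-\tau K)\,|0\rangle|\psi\rangle=|0\rangle|\psi\rangle-(\tau/S)\,|1\rangle|M\rangle
$$

has bond dimension at most $W+r$. Both bounds are $V^{1+o(1)}$.

Compute $\||\psi\rangle\|$ with $O(n)$ square matrix products. If it is zero, there are no cliques. Otherwise, normalize the state, call the solver, and read off $M$ as in appendix A. ∎

The Hamiltonian $K$ depends only on the number of vertices, and the entire graph is stored in the state. The hardness thus persists when the Hamiltonian is known in advance.

## A Proof of Lemma 4

Pad all programs to length $L$ with silent steps, and let $M_1,\dots,M_t$ be their outputs. We maintain integer guesses $X_i$, initially zero. Write $R_i=M_i-X_i$ and $R=(R_1,\dots,R_t)$. Initially $\|R\|\le\Lambda r\sqrt t$.

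**Encoding one residual.** Use Lemma 1 to represent $|M_i\rangle$, placing the program in the layer whose bond dimension is at least $W+r+2$. If that layer is the MPS, represent $-|X_i\rangle$ as $I$ applied to $-|X_i\rangle$. Otherwise, represent it as $-|X_i\rangle\langle0\cdots0|$ applied to $|0\cdots0\rangle$.

Identity (3.4) gives a pair on $L+1$ sites with $H_i|\psi_i\rangle=|0\rangle|R_i\rangle$. Its two bond dimensions are at most $S+1$ and $W+r$.

**Combining the residuals.** Put a flag qubit before each block. Let $|o\rangle$ be the all-zero state on $L+2$ sites and $P=|o\rangle\langle o|$. Define

$$
\begin{aligned}
|\psi\rangle&=\sum_{i=1}^t|o\rangle^{\otimes(i-1)}\otimes\big(|1\rangle|\psi_i\rangle\big)\otimes|o\rangle^{\otimes(t-i)},\\
H&=\sum_{i=1}^tP^{\otimes(i-1)}\otimes\big(|1\rangle\langle1|\otimes H_i\big)\otimes P^{\otimes(t-i)}.
\end{aligned}
\tag{A.1}
$$

Each bond needs two more states, which record that the active block lies ahead or behind. The flags eliminate cross terms, so

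$$
H|\psi\rangle=\sum_{i=1}^t|o\rangle^{\otimes(i-1)}\otimes\big(|1\rangle|0\rangle|R_i\rangle\big)\otimes|o\rangle^{\otimes(t-i)}.
$$

This state has norm $\|R\|$ and bond dimension at most $r+2$. The instance therefore satisfies the promise. Writing its cores costs $O(n(D^2+\chi^2))$.

**Reading the answer.** Given the solver's output $|\eta\rangle$, let $Y$ collect the real parts of its amplitudes at the $tr^2$ basis states that carry $R$. A successful call gives $\|Y-R\|\le\varepsilon\|R\|$.

To compute $Y$, first form all prefix and suffix products of the cores at physical index $0$. This costs $O(n\bar\chi^2)$. Within each block, propagate at most $r$ row vectors from the left through the first half of $s$. Propagate at most $r$ column vectors from the right through the rest of the block, and multiply the two resulting matrices. In total, this takes $O(n)$ products of matrices with dimensions $O(\bar\chi)$.

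**Boosting the success probability.** We use the selection rule of [23]. Make $J$ independent calls and put $\rho=\|R\|/10$. Except with probability $e^{-\Omega(J)}$, more than half of the resulting arrays lie within $\rho$ of $R$. Call these arrays good.

For each array, find the smallest ball centered there that contains more than half of the arrays. Select an array $Y$ whose ball has the least radius. A good array has radius at most $2\rho$, so the selected one does too. Its ball must contain a good array, and hence $\|Y-R\|\le3\rho$.

**Refining.** Round each entry of $Y$ to the nearest integer of magnitude at most $\Lambda r\sqrt t$, using binary search, and call the result $\widehat Y$. The entries of $R$ are such integers, so $\|\widehat Y-Y\|\le\|R-Y\|$. Therefore

$$
\|R-\widehat Y\|\le2\|R-Y\|\le\tfrac35\|R\|.
$$

Add $\widehat Y$ to the guesses and repeat. After $O(\log(tr\Lambda))$ rounds, the integer residual has norm below one and so vanishes. Taking $J=O(\log(tr\Lambda/p))$ makes all rounds succeed with probability at least $1-p$. The work outside the solver is bounded by (3.3).

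Finally, suppose $\varepsilon\le1/(3\Lambda r\sqrt t)$. Apply (A.1) directly to the pairs from Lemma 1, with no guesses. A successful call determines every output entry to within $1/3$, so rounding and a majority vote suffice. No bond dimension is spent on $X_i$ in this case. ∎

## B Proof of Theorem 5(b) and (c)

**Part (b).** Fix the physical indices in any contraction of [1, Alg. 1]; there are $O(1)$ choices. The contraction then splits into $O(1)$ operations of three kinds:

- scaling a $\chi\times\chi\times\chi$ array entrywise;
- multiplying such an array by a $\chi\times\chi$ matrix along one index;
- contracting two such arrays along two indices.

The last two are matrix products whose dimensions are a permutation of $(\chi,\chi,\chi^2)$. The scalings and the QR factorizations cost $O(\chi^3)$ per site. Since $\omega(1,1,2)\ge3$, the claim follows.

**Part (c).** The first assertion follows from (a), (b), and $\omega<\omega(1,1,2)$.

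For the second, take a 3-uniform hypergraph on $V$ vertices, with $V$ a power of two. We count ordered $3k$-cliques $(u,a,b)$, where each of $u,a,b$ is a $k$-tuple of vertices. To *test* a triple is to discard the path unless the triple is a hyperedge. Use the following program, with $s=(u,u')$.

1. Read and store $u$. Reading the vertices of $a$ in turn, test all triples with two vertices from $u$ and one from $a$.
2. In one silent step, replace $u$ by $b$. The weight is one if all triples with two vertices from $u$ and one from $b$ are hyperedges, and zero otherwise.
3. Test all triples within $(a,b)$, rereading $a$ as needed.
4. Read $u'$ one vertex at a time. Test every triple formed by that vertex and two vertices of $(a,b)$, and then forget the vertex.
5. Sum over $b$.

The state holds one $k$-tuple and at most three further vertices. The program therefore has type $(V^k,V^k,V^{k+3})$ and length $O_k(\log V)$.

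The entry $M(u,u)$ counts the pairs $(a,b)$ for which every triple of $(u,a,b)$ not contained in $u$ is a hyperedge. Summing $M(u,u)$ over the cliques $u$ gives the required count. By Lemma 4, this costs

$$
V^{(k+3)\max\{\kappa,\omega\}+o(1)}
$$

operations. If $\kappa<3$, this is $O(V^{3k-1})$ for sufficiently large fixed $k$, contradicting Hypothesis C. ∎

## C Proof of Theorem 6

We have $T=\Theta(Z^\theta)$, where $\theta=\nu+x+y+z+\max\{x,y,z\}$. The overhead (3.3) has exponent $\nu+\max\{2x,2y,3z\}$. This is less than $\theta$, because $x,y,z>0$ and $z<x+y$. Hence there is a $\delta_0>0$ such that one use of Lemma 4, with polynomially bounded $\Lambda$ and $1/p$, costs at most $Z^{\theta-\delta_0+o(1)}$.

Fix

$$
0<\gamma<\min\{\delta_0/12,\ \nu/5,\ x/5,\ y/5,\ z/5\}.
$$

Given a graph on $V$ vertices, set $Z=V^{1/\theta}$ and $t=\lfloor Z^{\nu-\gamma}\rfloor$. We divide the clique count into subproblems and solve them in batches of $t$. All programs below have length $O(\log Z)$, so a batch fits on $n$ sites when $Z$ is large. Failure probability $V^{-k-1}$ per batch suffices for a union bound.

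**Case 1: $z\le\max\{x,y\}$.** Let $r,S,N$ be the largest powers of two not exceeding

$$
Z^{z-\gamma},\qquad Z^{\min\{x,y\}-\gamma},\qquad Z^{\max\{x,y\}-\gamma},
$$

respectively. Then $r,S\le N$. Partition four copies of the vertex set into groups of sizes $r,S,N,N$, padding with isolated vertices. Each choice of one group from each copy is a subproblem covered by Lemma 3.

The programs have width $N^{1+o(1)}$, so the conditions of Lemma 4 hold for large $Z$. A full batch covers $trSN^2=\Omega(Z^{\theta-5\gamma})$ vertex quadruples. The total cost is therefore

$$
V^4Z^{5\gamma-\delta_0+o(1)}=O(V^{4-\delta'}).
$$

**Case 2: $z>\max\{x,y\}$.** Now $\theta=\nu+x+y+2z$. Let $N$ be the largest power of two not exceeding $Z^\gamma$, and put

$$
k_1=\lfloor z/\gamma\rfloor-1,\quad k_2=\lfloor x/\gamma\rfloor-1,\quad k_3=\lfloor y/\gamma\rfloor-3,\quad k=2k_1+k_2+k_3.
$$

Partition $k$ copies of the vertex set into groups of size $N$. In each resulting $k$-partite subproblem, write a candidate clique as $(s,a,b)$, with $2k_1$, $k_2$, and $k_3$ vertices.

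The program first branches over all $b$ and stores it. It tests every edge within $(a,b)$, rereading $a$ as needed. It then reads the vertices of $s$ one at a time, tests each against all vertices of $a$ and $b$, and forgets it. Finally, it sums over $b$.

At most two vertices are stored in addition to $b$, so the type is

$$
(r,S,W)=(N^{k_1},N^{k_2},N^{k_3+2}).
$$

The entry $M(s)$ counts the cliques $(a,b)$ that are completely joined to $s$. Summing it over those $s$ that are cliques solves the subproblem in $O(r^2)$ further operations.

Here $r\le Z^{z-\gamma}$, $S\le Z^{x-\gamma}$, and $W\le Z^{y-\gamma}$. We may take $\Lambda=N^{k_2+k_3}\le D\chi$, and then $\varepsilon\le1/(3\Lambda r\sqrt t)$. The last sentence of Lemma 4 applies. A full batch covers $tN^k=\Omega(Z^{\theta-11\gamma})$ tuples, so the total cost is

$$
V^kZ^{11\gamma-\delta_0+o(1)}=O(V^{k-\delta'}).\qquad∎
$$

## D Proof of Theorem 7

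We take every MPO to be diagonal. An overlap then has the form

$$
\sum_{\beta\in\{0,1\}^n}F_1(\beta)\cdots F_\ell(\beta),
$$

where $F_i$ is an arbitrary MPS of bond dimension $B_i$. This expression is symmetric in the layers, so assume that $B_\ell$ is largest.

Fix a small $\gamma>0$. Let $N_i$ be the largest power of two not exceeding $B_i/Z^\gamma$, and put $t=\lfloor n/Z^\gamma\rfloor$. Consider an $(\ell+1)$-partite graph with parts $A_1,\dots,A_{\ell-1},X,Y$ of sizes $N_1,\dots,N_{\ell-1},N_\ell,N_\ell$. In the notation of Lemma 3, its clique count is the sum over $a_1,\dots,a_{\ell-1}$ of

$$
f(a)=\Big(\prod_{i<j}e_{a_i}^\top E_{A_iA_j}e_{a_j}\Big)\;\mathbf 1^\top\Big(\prod_i\Delta_X(a_i)\Big)E_{XY}\Big(\prod_i\Delta_Y(a_i)\Big)\mathbf 1.
$$

By Lemma 2, $f$ has a program of length $O(\log Z)$ and width $N_\ell^{1+o(1)}$. Let $F_\ell$ be the MPS whose cores are the matrices of this program.

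For $i<\ell$, let $F_i(\beta)$ be the sum over $a_i$ of the indicator that $\beta$ agrees with $a_i$ at every step that reads a bit of $a_i$. This is a sum of $N_i$ product states. The overlap of $F_1,\dots,F_\ell$ equals $\sum_af(a)$.

Now apply the flag construction for states in (A.1) to each layer. The bond dimensions increase by two, and a single overlap gives the total clique count of $t$ such graphs. It covers

$$
tN_1\cdots N_{\ell-1}N_\ell^2=\Omega\big(T_\ell Z^{-(\ell+2)\gamma}\big) \tag{D.1}
$$

tuples.

**Part (a).** Partition a large graph into subproblems as in appendix C, and amplify each evaluation by a majority vote. Writing one batch costs $O(nB_\ell^2)$, which is polynomially smaller than $T_\ell$. For sufficiently small $\gamma$, the cost of a batch is therefore polynomially smaller than the number (D.1) of tuples it covers. This proves (a).

**Part (b).** We use Schnorr's theorem [24]. Suppose that a polynomial with positive coefficients has $m$ monomials, and that whenever one of them divides a product of two of them, it equals one of those two. Then every circuit for it that uses only additions, multiplications, and nonnegative constants has at least $m-1$ additions.

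In the construction above, replace each possible edge of each of the $t$ graphs by its own variable. Every core entry is then $0$, $1$, or a variable. A circuit for the overlap thus becomes, without additional gates, a circuit for the sum of the $t$ clique polynomials.

This polynomial satisfies Schnorr's condition. Suppose the edges of a clique $C$ lie in the union of the edges of cliques $C_1$ and $C_2$, with $C\ne C_1,C_2$. Every vertex of $C$ lies in $C_1$ or $C_2$. Hence $C$ has a vertex $v\in C_2\setminus C_1$ and a vertex $w\in C_1\setminus C_2$. The edge $vw$ belongs to neither clique, a contradiction.

The number of monomials is (D.1). Since $\gamma$ can be arbitrarily small, the circuit has at least $T_\ell^{1-o(1)}$ additions. ∎
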